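# A Short Convergence Proof for Proximal Gradient Algorithms with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé, Fort and Moulines proved that the proximal gradient algorithm still converges when each gradient is replaced by the average of a fixed number of Markov chain Monte Carlo draws, although the bias of this average does not vanish. They also bounded the weighted optimality gap in mean and in $L^q$. We derive all these conclusions from one scalar inequality, for biased and unbiased sampling and for every fixed batch size. The argument requires no estimate of the increments of the iterates in terms of the step size, and no property of the proximal gradient map. As a consequence, their regularity condition on the penalty and their upper bound on the step sizes can be dropped.

**Keywords:** proximal gradient; Markov chain Monte Carlo; stochastic approximation; Poisson equation.

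## 1. Introduction

We consider the composite problem
$$
\textbf{(P)}\qquad \text{minimize } F(\theta)=f(\theta)+g(\theta)\ \text{ over }\theta\in\mathbb R^d
$$
in the setting of Atchadé, Fort and Moulines (2017), cited below as AFM. The assumptions are numbered as in that paper.

**H1.** The penalty $g:\mathbb R^d\to[0,+\infty]$ is proper, convex and lower semicontinuous. The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.

**H2.** The set $\mathcal L$ of minimizers of $F$ is not empty.

Write $\Theta=\{g<\infty\}$, and let $\operatorname{Prox}_{\gamma,g}(\theta)$ be the minimizer of $\vartheta\mapsto g(\vartheta)+\|\vartheta-\theta\|^2/(2\gamma)$.

**Algorithm 1.** Take $\theta_0\in\Theta$ and deterministic positive step sizes $(\gamma_k)_{k\ge0}$. For $k\ge1$, form an estimate $G_k$ of $\nabla f(\theta_{k-1})$ and set
$$
\theta_k=\operatorname{Prox}_{\gamma_k,g}(\theta_{k-1}-\gamma_kG_k).
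$$

The main result of AFM, their Theorem 4, concerns the case where $G_k$ averages a fixed number of draws from a Markov kernel that depends on $\theta_{k-1}$. It gives almost sure convergence to a minimizer, and bounds in mean and in $L^q$ on $\sum_k a_k\{F(\theta_k)-\min F\}$ for arbitrary non-negative weights. This paper gives a simpler proof of the whole statement.

Later work treats neighbouring problems. Majewski, Miasojedow and Moulines (2018) study the asymptotics of this sampling scheme through differential inclusions. Alacaoglu and Lyu (2023) bound stationarity measures in nonconvex problems, and Paul and Bhatnagar (2026) analyse mirror descent. For parameter-dependent kernels, both papers assume a bounded solution of the Poisson equation. Fort, Juditsky and Liang (2026) bound the mean gap of mirror descent under a forgetting condition. The closest short argument is that of Biyikoglu and Srikant (2026), which gives a bound in mean for a fixed kernel and no proximal penalty. Like AFM, it relies on a preliminary estimate of $\|\theta_k-\theta_{k-1}\|$. We know of no proof of the full theorem other than the original one.

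Our simplification concerns that estimate. The basic inequality for a proximal step contains the term $-\|\theta_k-\theta_{k-1}\|^2/(2\gamma_k)$. AFM cancel it at the outset against the curvature of $f$. The motion of the parameter must then be controlled by other means, which takes several auxiliary results and an additional assumption on $g$. We keep the term. Apart from a martingale increment and a telescoping difference, every error is at most linear in $t=\|\theta_k-\theta_{k-1}\|$. All these errors are removed together by
$$
ct-\frac{t^2}{2\gamma}\le\frac{\gamma c^2}{2}. \tag{1}
$$

The ingredients are classical. The use of (1) to absorb gradient errors in composite optimization appears in Duchi et al. (2010) and Lan (2012). For the Poisson equation in stochastic approximation, see Benveniste, Métivier and Priouret (1990). Adding a noise-dependent correction to a Lyapunov function is the perturbed test function method (Kushner and Yin, 2003); Agrawal, Maguluri and Zubeldia (2026) give a recent instance. The point made here is that (1) also absorbs the change of the correction from one iterate to the next, whatever the penalty.

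Section 2 states two deterministic lemmas. Section 3 states the theorem and compares the two proofs. Section 4 contains the proofs. Appendix A recovers the other three theorems of AFM and is not used elsewhere.

## 2. Perturbed proximal steps

In this section the vectors $G_k$ are arbitrary. For a reference point $z\in\Theta$, put
$$
\eta_k=G_k-\nabla f(\theta_{k-1}),\qquad \Delta_k=F(\theta_k)-\min F,
$$
$$
\delta_k=\|\theta_k-\theta_{k-1}\|,\qquad r_k=r_k(z)=\|\theta_k-z\|^2 .
$$
The first lemma is the usual three-point inequality, with the terms in $\delta_k$ retained.

**Lemma 1.** Under H1, for all $z\in\Theta$ and $k\ge1$,
$$
F(\theta_k)-F(z)\le\frac{r_{k-1}-r_k}{2\gamma_k}-\langle\theta_k-z,\eta_k\rangle+\frac L2\delta_k^2-\frac{\delta_k^2}{2\gamma_k}. \tag{2}
$$

*Proof.* Given in Section 4.1.

The second is a convergence criterion of quasi-Fejér type (Combettes, 2001). As in AFM, the errors may have either sign.

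**Lemma 2.** Assume H1, H2 and $\sum_k\gamma_k=\infty$. Suppose that for every $z\in\mathcal L$ there is a convergent real series $\sum_k\xi_k(z)$ such that
$$
r_k(z)+2\gamma_k\Delta_k\le r_{k-1}(z)+\xi_k(z),\qquad k\ge1. \tag{3}
$$
Then $(\theta_k)$ converges to a point of $\mathcal L$.

*Proof.* Given in Section 4.1.

## 3. The algorithm with Monte Carlo gradients

Let $\mathsf X$ be a measurable space. Functions and kernels indexed by $\theta$ are understood to be jointly measurable in $(\theta,x)$. For $W:\mathsf X\to[1,\infty)$, a function $h$ and a signed measure $\mu$, set
$$
|h|_W=\sup_x\frac{\|h(x)\|}{W(x)},\qquad \|\mu\|_W=\sup\{|\mu(h)|:\ h\text{ real},\ |h|_W\le1\}.
$$

**H3.** For each $\theta\in\Theta$ there are a probability measure $\pi_\theta$ and a $\pi_\theta$-integrable function $H_\theta:\mathsf X\to\mathbb R^d$ with $\nabla f(\theta)=\pi_\theta(H_\theta)$.

**H4.** Each $\pi_\theta$ is invariant for a Markov kernel $P_\theta$, and
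$$
G_k=\frac1{m_k}\sum_{j=1}^{m_k}H_{\theta_{k-1}}(X_k^{(j)}).
$$
Let $\mathcal F_k$ be generated by $\theta_0$ and the first $k$ batches. Given $\mathcal F_{k-1}$, the sequence $X_k^{(0)},\dots,X_k^{(m_k)}$ is a Markov chain with kernel $P_{\theta_{k-1}}$ and initial point $X_k^{(0)}=X_{k-1}$. Here $X_k=X_k^{(m_k)}$, and $X_0=x_\star$ is fixed.

**H5.** There are a measurable $W\ge1$ and constants $p\ge2$, $\lambda,\rho\in(0,1)$ and $b,C<\infty$ such that, for all $\theta\in\Theta$, $x\in\mathsf X$ and $j\ge1$,
$$
|H_\theta|_W\le C,\qquad P_\theta W^p\le\lambda W^p+b,\qquad \|P_\theta^j(x,\cdot)-\pi_\theta\|_W\le C\rho^jW(x).
$$

AFM require the last bound for every power $W^\ell$, $0<\ell\le p$. Only $\ell=1$ is used here.

The approximation is called *unbiased* if $\mathbb E[\eta_k\mid\mathcal F_{k-1}]=0$ almost surely for all $k$. Set $\upsilon=0$ in that case and $\upsilon=1$ otherwise.

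### 3.1 Fixed batch size

In the biased case AFM impose three further conditions.

**H6.**

(i) There is $C<\infty$ such that, for all $\theta,\theta'\in\Theta$,
$$
|H_\theta-H_{\theta'}|_W+\sup_x\frac{\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_W}{W(x)}+\|\pi_\theta-\pi_{\theta'}\|_W\le C\|\theta-\theta'\|.
$$

(ii) The ratio $\|\operatorname{Prox}_{\gamma,g}(\theta)-\theta\|/\gamma$ is bounded over $\theta\in\Theta$ and $0<\gamma\le1/L$.

(iii) $\sum_k|\gamma_k-\gamma_{k-1}|<\infty$.

We shall not use H6(ii). The ergodicity in H5 and the regularity in H6(i) enter only through the accumulated bias of the chain with frozen parameter,
$$
u_\theta(x)=\sum_{j\ge1}\{P_\theta^jH_\theta(x)-\nabla f(\theta)\}.
$$

**Lemma 3.** Under H3–H5, this series converges in the norm $|\cdot|_W$, and $\sup_{\theta\in\Theta}|u_\theta|_W<\infty$. For every $m\ge1$,
$$
u_\theta-P_\theta^mu_\theta=\sum_{j=1}^m\{P_\theta^jH_\theta-\nabla f(\theta)\}. \tag{4}
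$$
If H6(i) also holds, then $|u_\theta-u_{\theta'}|_W\le C\|\theta-\theta'\|$ on $\Theta$ for some constant $C$.

*Proof.* Given in Section 4.1.

For non-negative weights $a_0,\dots,a_n$, write
$$
R_n=\frac{a_0}{\gamma_0}+\sum_{k=1}^n\left|\frac{a_k}{\gamma_k}-\frac{a_{k-1}}{\gamma_{k-1}}\right|+\sum_{k=1}^na_k\gamma_k+\upsilon\sum_{k=1}^n|a_k-a_{k-1}|.
$$

**Theorem 4.** Suppose that H1–H5 hold, that $\Theta$ is bounded and that $m_k=m\ge1$ for all $k$. If $\upsilon=1$, suppose also that H6(i) holds.

(i) Let $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$, and if $\upsilon=1$ let H6(iii) hold. Then $(\theta_k)$ converges almost surely to a point of $\mathcal L$.

(ii) There is a constant $C$ such that, for all $q\in[1,p/2]$, $n\ge1$ and $a_0,\dots,a_n\ge0$,
$$
\Big\|\sum_{k=1}^na_k\{F(\theta_k)-\min F\}\Big\|_{L^q}\le C\Big\{R_n+\Big(\sum_{k=1}^na_k^2\Big)^{1/2}\Big\}
$$
and
$$
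\sum_{k=1}^na_k\{\mathbb E F(\theta_k)-\min F\}\le CR_n .
$$
The constant depends on the step sizes only through an upper bound on $\gamma_0$.

*Proof.* Given in Sections 4.2 and 4.3.

This is Theorem 4 of AFM without the hypotheses H6(ii) and $\gamma_k\le1/L$.

### 3.2 Comparison with the original proof

Both proofs use the three-point inequality, a Poisson equation, the moment bound given by the drift condition, and basic martingale theory. The remaining steps compare as follows.

| Step in AFM | Here |
|---|---|
| Reduction to their Theorems 2 and 3, where the noise is paired with the proximal gradient map $T_\gamma$ | Not needed |
| Stability of $T_\gamma(\theta)$ and its regularity in $(\gamma,\theta)$ (Lemmas 9 and 10, Proposition 12) | Not needed |
| Estimate of the increments of the iterates (Lemma 15) | Not needed |
| Lemma of Robbins–Siegmund type (Lemma 1) | Not needed |
| Passage to a chain on $\mathsf X^m$ when $m>1$ | Not needed, by (4) |
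| Noise series with matrix coefficients, treated separately with and without bias (Propositions 18 and 19) | One scalar inequality, (9) below |
| Regularity of the Poisson solution, quoted from earlier work (Lemma 13) | Proved by a resolvent identity |

The estimate of the increments can in fact fail under our hypotheses. Take $g(t)=1+t\ln t$ on $[0,1]$ and $g=+\infty$ elsewhere. The point $t_\gamma=\operatorname{Prox}_{\gamma,g}(0)$ tends to $0$ as $\gamma\downarrow0$, and $t_\gamma/\gamma=-1-\ln t_\gamma\to\infty$. Thus even a noiseless step need not have length $O(\gamma)$. This penalty violates H6(ii) and is covered by Theorem 4.

## 4. Proofs

Two results on martingales are used without proof. A martingale bounded in $L^2$ converges almost surely. Also, for real martingale increments $y_k\in L^p$ with $p\ge2$,
$$
\Big\|\sum_{k=1}^ny_k\Big\|_{L^p}\le C_p\Big\|\sum_{k=1}^ny_k^2\Big\|_{L^{p/2}}^{1/2}\le C_p\Big(\sum_{k=1}^n\|y_k\|_{L^p}^2\Big)^{1/2}. \tag{5}
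$$
The first inequality is Burkholder's (Hall and Heyde, 1980, Theorem 2.10), and the second is Minkowski's.

Below, $C$ denotes deterministic constants that do not depend on $k$, $n$, $z$ or the weights.

### 4.1 Preliminary lemmas

**Proof of Lemma 1.** The point $\theta_k$ minimizes $g(\vartheta)+\langle G_k,\vartheta\rangle+\|\vartheta-\theta_{k-1}\|^2/(2\gamma_k)$. Compare it with $\theta_k+t(z-\theta_k)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. This gives
$$
g(\theta_k)-g(z)\le\big\langle\gamma_k^{-1}(\theta_{k-1}-\theta_k)-G_k,\ \theta_k-z\big\rangle. \tag{6}
$$
Expand $f$ at $\theta_{k-1}$, bounding $f(\theta_k)$ from above by smoothness and $f(z)$ from below by convexity:
$$
f(\theta_k)-f(z)\le\langle\nabla f(\theta_{k-1}),\theta_k-z\rangle+\tfrac L2\delta_k^2 .
$$
Add the two inequalities and use $2\langle\theta_{k-1}-\theta_k,\theta_k-z\rangle=r_{k-1}-r_k-\delta_k^2$. ∎

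**Proof of Lemma 2.** Summing (3) for one $z\in\mathcal L$ shows that $(\theta_k)$ is bounded and that $\sum_k\gamma_k\Delta_k<\infty$. Since $\sum_k\gamma_k=\infty$, there is a subsequence along which $\Delta_k\to0$ and $\theta_k$ tends to some $\theta_\infty$. By lower semicontinuity, $\theta_\infty\in\mathcal L$. Now sum (3) over $k>l$ with $z=\theta_\infty$:
$$
\limsup_n\|\theta_n-\theta_\infty\|^2\le\|\theta_l-\theta_\infty\|^2+\sum_{k>l}\xi_k(\theta_\infty).
$$
The right side tends to $0$ as $l\to\infty$ along the subsequence. ∎

**Proof of Lemma 3.** We use the classical perturbation argument for the fundamental matrix (Schweitzer, 1968). On the Banach space of measurable $h:\mathsf X\to\mathbb R^d$ with $|h|_W<\infty$, consider $Q_\theta h=P_\theta h-\pi_\theta(h)$. Both $P_\theta$ and $Q_\theta$ are bounded operators by H5.

Invariance gives $Q_\theta^jh=P_\theta^jh-\pi_\theta(h)$ for $j\ge1$, so $\|Q_\theta^j\|\le C\rho^j$. Hence
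$$
Z_\theta=(I-Q_\theta)^{-1}=\sum_{j\ge0}Q_\theta^j
$$
is bounded uniformly in $\theta$, and so is $u_\theta=(Z_\theta-I)H_\theta$. Applying $P_\theta^m$ shifts the series defining $u_\theta$ by $m$ terms, which proves (4).

Under H6(i), the maps $\theta\mapsto Q_\theta$ and $\theta\mapsto H_\theta$ are Lipschitz. The last claim then follows from
$$
u_\theta-u_{\theta'}=Z_\theta(Q_\theta-Q_{\theta'})Z_{\theta'}H_\theta+(Z_{\theta'}-I)(H_\theta-H_{\theta'}). \qquad ∎
$$

### 4.2 The one-step inequality

Assume the standing hypotheses of Theorem 4, and let $D$ be the diameter of $\Theta$. Each draw is obtained from the preceding one by a kernel satisfying the drift condition. Induction over the successive draws therefore gives
$$
\mathbb E\,W^p(X_k^{(j)})\le\max\{W^p(x_\star),\,b/(1-\lambda)\}. \tag{7}
$$
Thus the variables $W_k=\sum_{j=0}^mW(X_k^{(j)})\ge1$ are bounded in $L^p$. Since $\nabla f$ is bounded on $\Theta$, we also have $\|\eta_k\|\le CW_k$.

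Fix $z\in\mathcal L$ and define
$$
\phi(\theta,x)=\frac\upsilon m\langle\theta-z,u_\theta(x)\rangle,\qquad \phi_k=\phi(\theta_k,X_k).
$$
By Lemma 3 and the boundedness of $\Theta$, for $\theta,\theta'\in\Theta$,
$$
|\phi(\theta,x)|\le C\upsilon W(x),\qquad|\phi(\theta,x)-\phi(\theta',x)|\le CW(x)\|\theta-\theta'\|. \tag{8}
$$
When $\upsilon=0$ we have $\phi=0$, and H6(i) plays no role.

**Proposition 5.** The variables
$$
e_k=\langle\theta_{k-1}-z,\eta_k\rangle+\phi(\theta_{k-1},X_k)-\phi_{k-1}
$$
are martingale increments for $(\mathcal F_k)$, and $|e_k|\le CW_k$. There is a constant $K$, independent of $z$ and of the step sizes, such that for all $k\ge1$,
$$
\Delta_k\le\frac{r_{k-1}-r_k}{2\gamma_k}+(\phi_k-\phi_{k-1})-e_k+K\gamma_kW_k^2. \tag{9}
$$

*Proof.* The bound on $e_k$ follows from (8) and $\|\eta_k\|\le CW_k$. If $\upsilon=0$, then $\mathbb E[e_k\mid\mathcal F_{k-1}]=0$ by unbiasedness. If $\upsilon=1$, the same holds because H4 and (4) give, with $\theta=\theta_{k-1}$,
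$$
m\,\mathbb E[\eta_k\mid\mathcal F_{k-1}]=(u_\theta-P_\theta^mu_\theta)(X_{k-1})=\mathbb E[u_\theta(X_{k-1})-u_\theta(X_k)\mid\mathcal F_{k-1}].
$$

By (8), the random function
$$
\theta\mapsto\langle\theta-z,\eta_k\rangle+\phi(\theta,X_k)-\phi_{k-1}
$$
is $CW_k$-Lipschitz on $\Theta$. Its value at $\theta_{k-1}$ is $e_k$, so its value at $\theta_k$ is at least $e_k-CW_k\delta_k$. In other words,
$$
-\langle\theta_k-z,\eta_k\rangle\le(\phi_k-\phi_{k-1})-e_k+CW_k\delta_k .
$$
Insert this in (2). Since $\delta_k\le D$ and $W_k\ge1$, the terms containing $\delta_k$ add up to at most
$$
\Big(C+\frac{LD}2\Big)W_k\delta_k-\frac{\delta_k^2}{2\gamma_k}.
$$
By (1), this is at most $K\gamma_kW_k^2$ with $K=(C+LD/2)^2/2$. ∎

### 4.3 Proof of Theorem 4

Both parts follow by summing (9), using the identity
$$
\sum_{k=1}^nc_k(y_k-y_{k-1})=c_ny_n-c_0y_0-\sum_{k=1}^n(c_k-c_{k-1})y_{k-1}. \tag{10}
$$

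**Part (i).** Multiplying (9) by $2\gamma_k$ gives (3) with
$$
\xi_k(z)=2\gamma_k(\phi_k-\phi_{k-1})-2\gamma_ke_k+2K\gamma_k^2W_k^2 .
$$
For fixed $z$, each of the three series converges almost surely:

- The non-negative series $\sum_k\gamma_k^2W_k^2$ has finite mean. In particular, $\gamma_nW_n\to0$ almost surely.
- The partial sums of $\sum_k\gamma_ke_k$ form a martingale bounded in $L^2$.
- The series $\sum_k\gamma_k(\phi_k-\phi_{k-1})$ is zero if $\upsilon=0$. Otherwise apply (10): we have $|\gamma_n\phi_n|\le C\gamma_nW_n\to0$, and $\sum_k|\gamma_k-\gamma_{k-1}|\,|\phi_{k-1}|$ has finite mean by H6(iii).

Choose finitely many points of $\mathcal L$ whose affine hull contains $\mathcal L$. Almost surely, $\sum_k\xi_k(z)$ converges at all of them. Each $\xi_k(z)$ is affine in $z$, so on the same event the series converges for every $z\in\mathcal L$. Lemma 2 applies.

**Part (ii).** For deterministic $c_k\ge0$, put $V_n(c)=c_0+\sum_{k=1}^n|c_k-c_{k-1}|$. Since $c_n\le V_n(c)$, identity (10) gives
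$$
\Big\|\sum_{k=1}^nc_k(y_k-y_{k-1})\Big\|_{L^{p/2}}\le2V_n(c)\sup_k\|y_k\|_{L^{p/2}}. \tag{11}
$$
Multiply (9) by $a_k$ and sum. We obtain
$$
0\le\sum_{k=1}^na_k\Delta_k\le Y_n-\sum_{k=1}^na_ke_k, \tag{12}
$$
where
$$
Y_n=\sum_{k=1}^n\frac{a_k}{2\gamma_k}(r_{k-1}-r_k)+\sum_{k=1}^na_k(\phi_k-\phi_{k-1})+K\sum_{k=1}^na_k\gamma_kW_k^2 .
$$
We have $r_k\le D^2$, $\|\phi_k\|_{L^{p/2}}\le C\upsilon$ and $\|W_k^2\|_{L^{p/2}}\le C$. Applying (11) to the first two sums yields
$$
\|Y_n\|_{L^{p/2}}\le C\Big\{V_n(a/\gamma)+\upsilon V_n(a)+\sum_{k=1}^na_k\gamma_k\Big\}=C(R_n+\upsilon a_0)\le C(1+\gamma_0)R_n .
$$
The martingale in (12) has mean zero, and by (5) its $L^p$ norm is at most $C(\sum_{k=1}^na_k^2)^{1/2}$. Taking $L^q$ norms in (12) proves the first bound, and taking expectations proves the second. ∎

## Appendix A. Deterministic errors and varying batch sizes

The other theorems of AFM also follow from Lemmas 1–3. The arguments stay close to theirs and are included for completeness. Throughout, assume H1, H2 and $\gamma_k\le1/L$ for $k\ge1$, and put
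$$
\tau_k=\operatorname{Prox}_{\gamma_k,g}\big(\theta_{k-1}-\gamma_k\nabla f(\theta_{k-1})\big).
$$

**Proposition 6** (AFM, Theorems 2 and 3). Let the $G_k$ be arbitrary; $\Theta$ may be unbounded.

(i) If $\sum_k\gamma_k=\infty$ and the series $\sum_k\gamma_k\langle\tau_k,\eta_k\rangle$, $\sum_k\gamma_k\eta_k$ and $\sum_k\gamma_k^2\|\eta_k\|^2$ converge, then $(\theta_k)$ converges to a point of $\mathcal L$.

(ii) For $z\in\mathcal L$ and $a_0,\dots,a_n\ge0$,
$$
\sum_{k=1}^na_k\Delta_k\le\frac{a_0r_0}{2\gamma_0}+\sum_{k=1}^n\Big\{\Big(\frac{a_k}{\gamma_k}-\frac{a_{k-1}}{\gamma_{k-1}}\Big)\frac{r_{k-1}}2-a_k\langle\tau_k-z,\eta_k\rangle+a_k\gamma_k\|\eta_k\|^2\Big\}.
$$

*Proof.* Add (6) with $z=\tau_k$ to the corresponding inequality for $\tau_k$ with $z=\theta_k$. This gives $\|\theta_k-\tau_k\|^2\le\gamma_k\langle\eta_k,\tau_k-\theta_k\rangle$, so $\|\theta_k-\tau_k\|\le\gamma_k\|\eta_k\|$. As $\gamma_k\le1/L$, inequality (2) yields, for $z\in\mathcal L$,
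$$
\Delta_k\le\frac{r_{k-1}-r_k}{2\gamma_k}-\langle\tau_k-z,\eta_k\rangle+\gamma_k\|\eta_k\|^2. \tag{13}
$$
Lemma 2 gives (i), and (10) gives (ii). ∎

**Proposition 7** (AFM, Theorem 6). Suppose also that H3–H5 hold with deterministic batch sizes $m_k$, and that $\Theta$ is bounded.

(i) If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k(\gamma_k+\upsilon)/m_k<\infty$, then $(\theta_k)$ converges almost surely to a point of $\mathcal L$.

(ii) The bounds of Theorem 4(ii) hold with $\sum_ka_k^2$ replaced by $\sum_ka_k^2/m_k$, and with $R_n$ replaced by $V_n(a/\gamma)+\sum_{k=1}^na_k(\gamma_k+\upsilon)/m_k$.

*Proof.* The bound (7) holds for any batch sizes. With $\theta=\theta_{k-1}$, write
$$
m_k\eta_k=u_\theta(X_{k-1})-u_\theta(X_k)+\sum_{j=1}^{m_k}\big\{H_\theta(X_k^{(j)})-\nabla f(\theta)+u_\theta(X_k^{(j)})-u_\theta(X_k^{(j-1)})\big\}.
$$
By (4) with $m=1$, each summand has mean zero given $\theta_0$ and all earlier draws. By (7) and Lemma 3, the summands and the two boundary terms are bounded in $L^p$. Let $B_k=\mathbb E[\eta_k\mid\mathcal F_{k-1}]$. Conditioning, and applying (5) to each coordinate, give respectively
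$$
\|B_k\|_{L^p}\le C\upsilon/m_k,\qquad\|\eta_k\|_{L^p}\le C/\sqrt{m_k}.
$$
By (13),
$$
\Delta_k\le\frac{r_{k-1}-r_k}{2\gamma_k}-e_k'+\zeta_k,\qquad e_k'=\langle\tau_k-z,\eta_k-B_k\rangle,\quad\zeta_k=D\|B_k\|+\gamma_k\|\eta_k\|^2 .
$$
Here $e_k'$ is a martingale increment, affine in $z$, with $\|e_k'\|_{L^p}\le C/\sqrt{m_k}$. The variable $\zeta_k\ge0$ does not depend on $z$, and $\|\zeta_k\|_{L^{p/2}}\le C(\gamma_k+\upsilon)/m_k$. Under the conditions of (i), both $\sum_k\gamma_k^2\,\mathbb E[(e_k')^2]$ and $\sum_k\gamma_k\,\mathbb E\zeta_k$ are finite. Both parts now follow as in Section 4.3, with $0$, $e_k'$ and $\zeta_k$ in place of $\phi_k$, $e_k$ and $K\gamma_kW_k^2$. ∎
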